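# A Computational Learning Approach to Modal Regression: The Threshold of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal regression over a reproducing kernel Hilbert space has dimension-free polynomial learning rates, but these rates are known for the global maximizer of a nonconvex objective. This paper determines when such rates can be obtained in polynomial time. Suppose that the conditional density is $\beta$-Hölder in the response, with $\beta\ge2$, and falls by at least a multiple of $|v|^\kappa$ at distance $v$ from its global mode. It may have any number of other local modes and may depend on the input arbitrarily. We prove that the problem is tractable if and only if $\kappa<\beta$. Below this threshold, logarithmically many convex programs learn the global mode at a polynomial rate, for every bounded kernel and every input distribution. For a nondegenerate mode, a polynomial-time algorithm attains the minimax rate. At the threshold, no exponent works uniformly in the constants of the model, and above it no polynomial rate is possible. The lower bounds are unconditional for statistical query algorithms, and hold for all polynomial-time algorithms if sparse noisy parities are hard to learn.

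## 1. Introduction

We consider the regression of a real response $Y$ on an input $X\in\mathcal X$. The data are $n$ independent observations from the model
$$Y=f^\star(X)+\epsilon,$$
where the conditional density of $\epsilon$ given $X$ has its unique global maximum at zero. Thus $f^\star(x)$ is the most likely response at $x$. If the noise had zero conditional mean or median, a convex loss would identify $f^\star$, and empirical risk minimization over a convex class would be a convex program. For the mode, it is a separate question whether a statistically good estimator can be computed.

### 1.1 Modal Regression by Empirical Risk Minimization

Write $p_x$ for the conditional density of $Y$ given $X=x$. Feng, Fan and Suykens (2020) assess a hypothesis by its modal regression risk and the corresponding excess risk,
$$\mathcal R(f)=\mathbb E\,p_X(f(X)),\qquad \mathcal E(f)=\mathcal R(f^\star)-\mathcal R(f).$$
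Their estimator maximizes, over a class $\mathcal H\ni f^\star$, a kernel estimate at zero of the density of $Y-f(X)$. With a Gaussian smoothing kernel this is maximum correntropy regression.

If $p_x$ and $p_x''$ are bounded and $\mathcal H$ has entropy exponent $p<2$, they obtain an excess risk of order $n^{-4/(10+3p)}$. The dimension of $X$ does not appear, and no regularity of $p_x$ in $x$ is needed. Under a concavity condition that forces $p_x$ to be unimodal, the same rate holds for the squared $L^2$ error.

These bounds concern an exact global maximizer, whereas the reweighted least squares algorithm used to compute the estimator is a local method. The distinction matters most when the noise has several modes. This is a main reason for using modal regression, and it is the situation in the simulated example of that paper.

### 1.2 Historical Notes on Computing the Conditional Mode

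Regression towards the mode goes back to Sager and Thisted (1982). Local approaches (Collomb et al., 1987; Chen et al., 2016) smooth in $x$, so they need regularity in $x$ and suffer from the curse of dimensionality. Global approaches (Lee, 1989; Kemp and Santos Silva, 2012; Yao and Li, 2014; Sasaki et al., 2020) avoid this but lead to nonconvex optimization. No fixed loss elicits the mode (Heinrich, 2014; Dearborn and Frongillo, 2020). Ota et al. (2019) use only convex programs, at the price of a linear model for the conditional quantiles.

Efficient algorithms are known for neighboring models. Examples are symmetric unimodal noise (Compton and Schramm, 2026) and responses that are exact with probability above one half (Diakonikolas, Park and Tzamos, 2021). In both, the mode is also the median. Statistical query lower bounds are known for Massart classification (Diakonikolas and Kane, 2022), list-decodable regression (Diakonikolas, Kane et al., 2021) and oblivious contamination (Diakonikolas et al., 2025).

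For general Lipschitz nonconvex losses, Zhang et al. (2015) learn bounded linear predictors to accuracy $\varepsilon$ in time exponential in $\varepsilon^{-2}\log(1/\varepsilon)$. In polynomial time this gives only a logarithmic rate. We know of no earlier polynomial-time algorithm with a dimension-free polynomial rate for multimodal, heterogeneous noise and arbitrary inputs.

### 1.3 Objectives and Contributions

Two questions guide this study. When can the dimension-free rates of modal regression be achieved in polynomial time? And does efficient computation cost any statistical accuracy? Let $\beta$ be the smoothness of $p_x$, and let $\kappa$ be the exponent with which it falls away from its global maximum. Our answers are as follows.

- Modal regression is tractable exactly when $\kappa<\beta$ (Theorem 2). The number of local modes, the input distribution and the capacity exponent play no role in this threshold.
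- For a nondegenerate global mode, a polynomial-time algorithm attains the minimax rate (Theorem 11). For $\beta=2$ this rate is $n^{-4/(10+2p)}$. On balls of reproducing kernel Hilbert spaces, this improves the rate of Feng et al. (2020), removes their unimodality assumption, and comes with an efficient algorithm.
- A polynomial-time algorithm always achieves excess risk $(\log n)^{-\beta}$ (Theorem 5). Under smoothness alone this is the exact rate for statistical query algorithms (Theorem 13).

The threshold has a simple explanation. At scale $\tau$, a $\beta$-Hölder density can carry ripples of height $\tau^\beta$ that low-degree polynomials do not resolve. At the same scale, the global mode leads by $\tau^\kappa$. When $\kappa<\beta$, the lead dominates at all small scales, and a polynomial of fixed degree can be reused to refine an estimate indefinitely. When $\kappa\ge\beta$, the ripples can hide a parity function.

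### 1.4 Structure of This Paper

Section 2 sets up the framework, states the main theorem and introduces a concave surrogate for the risk. Section 3 gives the algorithms below the threshold. Section 4 proves the lower bounds and assembles the general picture. Section 5 concludes.

## 2. A Computational Framework for Modal Regression

### 2.1 Formulating the Problem

Let $\mathcal K$ be a measurable positive semidefinite kernel on $\mathcal X$ with $\mathcal K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal K}$. The hypothesis space $\mathcal H$ is its unit ball. Other radii are handled by rescaling $Y$. Members of $\mathcal H$ are bounded by one, and a product of $i$ of them lies in the unit ball of $\mathcal H_{\mathcal K^i}$.

We assume that $p_x$ has a unique global maximizer $f^\star(x)$ and that $f^\star\in\mathcal H$. The law of $X$ is $\rho_{\mathcal X}$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_{\mathcal X})$.

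Fix $\beta\ge2$, $\kappa\in[2,\infty]$, $p\in(0,2]$, $L\ge1$ and $s\in(0,1]$, and put $m=\lceil\beta\rceil-1$. Let $\|\varphi\|_\beta$ be the largest of $\|\varphi\|_\infty,\dots,\|\varphi^{(m)}\|_\infty$ and the Hölder constant of order $\beta-m$ of $\varphi^{(m)}$.

**Assumption 1 (Smoothness).** $\|p_x\|_\beta\le L$ for all $x$.

**Assumption 2 (Peak).** $p_x(f^\star(x))-p_x(f^\star(x)+v)\ge s|v|^\kappa$ for all $x$ and all $|v|\le4$. For $\kappa=\infty$ nothing is assumed.

**Assumption 3 (Capacity).** The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\Sigma=\mathbb E[\mathcal K_X\otimes\mathcal K_X]$, where $\mathcal K_x=\mathcal K(x,\cdot)$, satisfy $\mu_j\le Lj^{-2/p}$.

Assumption 2 allows any number of local modes. Assumption 3 is void for $p=2$. For $p<2$ it follows from the covering condition $\log\mathcal N_{2,\mathbf x}(\mathcal H,\varepsilon)\lesssim\varepsilon^{-p}$ of Feng et al. (2020). Indeed, in the empirical metric $\mathcal H$ contains a $j$-dimensional ball whose squared radius is the $j$th empirical eigenvalue, and the empirical eigenvalues converge to the $\mu_j$.

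The notation $\lesssim$ and the letter $C$ hide constants that depend only on $\beta,\kappa,p,L,s$. They never depend on the kernel, the dimension or $\rho_{\mathcal X}$. Assumption 1 gives
$$|p_x'(f^\star(x)+v)|\le L|v|,\qquad p_x(f^\star(x))-p_x(f^\star(x)+v)\le Lv^2/2.\tag{2.1}$$

Fix a smooth, compactly supported $\phi$ with integral one and vanishing moments of orders $1,\dots,m$. For $0<\sigma\le1$ put
$$K_\sigma(t,y)=\sigma^{-1}\phi((y-t)/\sigma),\qquad p_x^\sigma(t)=\mathbb E[K_\sigma(t,Y)\mid X=x].$$
Since $p_x^\sigma(t)=\int\phi(v)p_x(t+\sigma v)\,dv$, Taylor's theorem yields
$$\|p_x^\sigma\|_\beta\le L\|\phi\|_{L^1},\qquad\|p_x^\sigma-p_x\|_\infty\lesssim\sigma^\beta,\qquad\|(p_x^\sigma)'-p_x'\|_\infty\lesssim\sigma^{\beta-1}.\tag{2.2}$$
We also fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

### 2.2 Modeling Tractability and Characterizing the Threshold

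Running time includes the cost of evaluating the output at a point, and a kernel evaluation counts as one operation. Our algorithms solve eigenvalue problems and convex quadratic problems of polynomial size, and compute one-dimensional integrals. As is customary, we ignore numerical precision.

A *statistical query (SQ) algorithm with budget $T$* (Kearns, 1998) sees the responses only through at most $T$ adaptive queries $\Phi:\mathcal X\times\mathbb R\to[-1,1]$. Each is answered by an arbitrary number within $1/T$ of $\mathbb E\Phi(X,Y)$. We let such an algorithm know $\mathcal K$ and $\rho_{\mathcal X}$, and we do not limit its computation.

**Definition 1 (Tractability).** The triple $(\beta,\kappa,p)$ is *tractable* if there are exponents $c,c'>0$ with the following property. For every $L$ and $s$, some algorithm runs in time $\lesssim n^{c'}$ and satisfies $\mathbb E\,\mathcal E(\hat f)\lesssim n^{-c}$ for all kernels and distributions obeying Assumptions 1–3. The triple is *SQ-tractable* if the same holds for SQ algorithms with budget $T$ and the bound $\lesssim T^{-c}$.

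For $u\in\{\pm1\}^d$ and $S\subseteq\{1,\dots,d\}$, write $u_S=\prod_{i\in S}u_i$. A *noisy parity sample* is a pair $(u,\zeta)$ in which $u$ is uniform and, given $u$, the label $\zeta$ equals $u_S$ with probability $3/4$ and $-u_S$ otherwise.

**Sparse parity hypothesis.** There is no constant $c$ such that, for every fixed $N$, some randomized algorithm running in time $O(d^c)$ distinguishes, with probability $2/3$, noisy parity samples with an unknown $S$ of size $N$ from samples with independent uniform labels.

This is a weak form of a standard assumption. The best known algorithms take time $d^{\Omega(N)}$ (Feldman et al., 2009; Valiant, 2015).

**Theorem 2.** *Let $\beta\ge2$, $\kappa\in[2,\infty]$ and $p\in(0,2]$.*

1. *If $\kappa<\beta$, then $(\beta,\kappa,p)$ is tractable and SQ-tractable.*
2. *If $\kappa\ge\beta$, then it is not SQ-tractable. Under the sparse parity hypothesis it is not tractable. Both statements hold already for the Gaussian kernel.*

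The proof is completed in Section 4.4.

### 2.3 A Concave Surrogate for the Modal Regression Risk

A reward that is a polynomial in the prediction is linear in the moments of a randomized prediction. We therefore learn these moments as functions of $x$. The construction combines the moment relaxation of Lasserre (2001) with the kernel lifting of Shalev-Shwartz et al. (2011). Predicting moments in order to handle polynomial losses also appears in Gopalan et al. (2024).

**Lemma 3.** *Let $D\ge1$, $\Lambda\ge1$ and $\theta\in(0,1]$. Let $W:\mathcal X\to[0,1]$ and $A:\mathcal X\times\mathbb R\to\mathbb R^{D+1}$ be given functions with $\|A\|_2\le\Lambda$, and put*
$$P_x(u)=\sum_{i=0}^D\mathbb E[A_i\mid X=x]\,u^i.$$
*From $n$ observations one can compute, in time polynomial in $n$ and $D$, probability measures $\nu_x$ on $[-1,1]$ such that, for every $h\in\mathcal H$,*
$$\mathbb E\big[W(X)\{P_X(h(X))-P_X(U)\}\big]\le\theta\,\mathbb EW+\frac{3\Lambda^2D^2}{\theta n}.\tag{2.3}$$
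*The expectation is over the sample, an independent input $X$, and $U\sim\nu_X$.*

**Proof.** Let $\Gamma(u)=(1,u,\dots,u^D)$, and let $\mathcal M$ be the convex hull of the points $\Gamma(j/n)$, $|j|\le n$. Then $\operatorname{dist}(\Gamma(u),\mathcal M)\le D^2/n$ for $|u|\le1$. On the Hilbert space $\mathcal V=\bigoplus_{i=0}^D\mathcal H_{\mathcal K^i}$ define
$$\mathcal S(q)=\mathbb E\Big[W(X)\big\{\langle A,q(X)\rangle-\Lambda\operatorname{dist}(q(X),\mathcal M)\big\}\Big].$$
The integrand is concave in $q$. It is $2\Lambda W(X)$-Lipschitz, because $\|q(x)\|_2\le\|q\|_{\mathcal V}$.

Run stochastic supergradient ascent $q_{t+1}=q_t+\gamma G_t$ from $q_1=0$, with $\gamma=\theta/(2\Lambda^2)$ and one observation per step. Let $\bar q$ be the average of $q_1,\dots,q_n$. Telescoping $\|q_t-q\|^2$ gives
$$\sum_{t}\langle G_t,q-q_t\rangle\le\frac{\|q\|^2}{2\gamma}+\frac\gamma2\sum_t\|G_t\|^2.$$
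By concavity and $W^2\le W$,
$$\mathcal S(q)-\mathbb E\,\mathcal S(\bar q)\le\frac{\Lambda^2\|q\|^2}{\theta n}+\theta\,\mathbb EW.$$
Take $q=(1,h,\dots,h^D)$. Then $\|q\|^2\le D+1\le2D^2$ and $\mathcal S(q)\ge\mathbb E[WP_X(h(X))]-\Lambda D^2/n$.

Given $x$, project $\bar q(x)$ onto $\mathcal M$. This quadratic program returns a convex combination of the $\Gamma(j/n)$, whose weights define $\nu_x$. Since $\|\mathbb E[A\mid X=x]\|_2\le\Lambda$,
$$\int P_x\,d\nu_x\ge\langle\mathbb E[A\mid X=x],\bar q(x)\rangle-\Lambda\operatorname{dist}(\bar q(x),\mathcal M).$$
Hence $\mathbb E[WP_X(U)]\ge\mathbb E\,\mathcal S(\bar q)$, and (2.3) follows. All iterates are kernel expansions over the sample, and each step needs one projection onto $\mathcal M$. ∎

**Remark 4.** For $W\equiv1$, an SQ algorithm with budget $(D+1)n$ achieves (2.3) with a larger absolute constant. The responses enter $\mathcal S$ only through the vector $(\mathbb E[A_i\mathcal K^i_X])_{i\le D}\in\mathcal V$. Expand its $i$th component in an eigenbasis of the covariance operator of $\mathcal K^i$. That operator has trace at most one, so the part beyond the first $n$ coordinates has norm at most $\Lambda/\sqrt n$. Each of the first $n$ coordinates is obtained within $\Lambda/n$ by one query. The vector is thus known within $2\Lambda\sqrt{(D+1)/n}$. Maximizing the resulting estimate of $\mathcal S$ over $\|q\|^2\le D+1$ loses at most $4\Lambda(D+1)/\sqrt n\le\theta+16\Lambda^2D^2/(\theta n)$.

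Uniform polynomial approximation of $p_x$ now gives a first guarantee. The weight $W$ will be needed in Section 3.4.

**Theorem 5.** *Suppose that Assumption 1 holds. For every integer $k\ge1$ and every $W:\mathcal X\to[0,1]$, one can compute in time polynomial in $n$ and $k$ a randomized prediction $U\in[-1,1]$ such that, for all $f\in\mathcal H$,*
$$\mathbb E\big[W(X)\{p_X(f(X))-p_X(U)\}\big]\lesssim k^{-\beta}\,\mathbb EW+40^k/n.\tag{2.4}$$
*In particular, a polynomial-time algorithm achieves $\mathbb E\,\mathcal E(\hat f)\lesssim(\log n)^{-\beta}$.*

**Proof.** We use two classical facts (DeVore and Lorentz, 1993). First, the de la Vallée Poussin mean $V_k$ of the Chebyshev expansion is a linear map from $C[-1,1]$ to polynomials of degree below $2k$. It has norm at most $3$ and fixes polynomials of degree at most $k$. By Jackson's theorem, $\|\varphi-V_k\varphi\|_\infty\lesssim k^{-\beta}\|\varphi\|_\beta$.

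Second, a polynomial of degree $D$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the complex unit circle. By Parseval's identity, the same bound holds for the Euclidean norm of its coefficients.

Let $\sigma=1/k$, and let $A(x,y)$ be the coefficient vector of $V_k[K_\sigma(\cdot,y)]$. We may take $D=2k$ and $\Lambda\lesssim k6^k$. By linearity $P_x=V_kp_x^\sigma$, so (2.2) gives $|P_x-p_x|\lesssim k^{-\beta}$ on $[-1,1]$. Lemma 3 with $\theta=k^{-\beta}$ proves (2.4), since $k^{\beta+4}36^k\lesssim40^k$.

For the last claim take $W\equiv1$ and $k=\lceil(\log n)/8\rceil$. Draw one uniform level in $(0,1)$, and let $\hat f(x)$ be the quantile of $\nu_x$ at that level. Then $\mathbb E\,\mathcal R(\hat f)=\mathbb E\,p_X(U)$. ∎

## 3. A Learning Theory Below the Threshold

### 3.1 Learning the Global Mode Efficiently: Three Building Blocks

Theorem 5 is slow because the degree must grow with the accuracy. To keep the degree fixed, we improve a current hypothesis $g\in\mathcal H$ in three steps.

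1. Approximate $p_x$ by a polynomial whose error vanishes to order $\kappa$ at $g(x)$.
2. Maximize that polynomial by Lemma 3.
3. Project the resulting randomized prediction back onto $\mathcal H$.

One round will reduce the error by a constant factor. The next lemma turns such a round into a rate.

**Lemma 6.** *Let $\mathcal D:\mathcal H\to[0,C]$ and $c,\gamma\in(0,1)$. Suppose that for every $n$ a procedure using at most $3n$ fresh observations maps any $g\in\mathcal H$ to $g^+\in\mathcal H$ with $\mathbb E\,\mathcal D(g^+)\le(1-c)\mathcal D(g)+Cn^{-\gamma}$. Then $O(\log n)$ rounds, using $n$ observations in total, produce $\hat f\in\mathcal H$ with $\mathbb E\,\mathcal D(\hat f)=O(n^{-\gamma})$. The implied constants depend only on $c$ and $C$.*

**Proof.** Start from $g=0$ and run $I=\lceil c^{-1}\log n\rceil$ rounds. In the $i$th round from the end use the parameter $n_i=\lfloor n/(6i^2)\rfloor$, so that $3\sum_in_i\le n$. We may assume $n\ge6I^2$. The final expected error is at most
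$$C(1-c)^I+C\sum_{i\le I}(1-c)^{i-1}(12i^2/n)^\gamma=O(n^{-\gamma}).\qquad∎$$

### 3.2 Towards a Polynomial Approximation of Fixed Degree

The condition $\kappa<\beta$ enters through the following lemma.

**Lemma 7.** *Let $2\le\kappa<\beta$ and $\eta>0$. There are an integer $D$ and a linear map $\Pi$ into polynomials of degree at most $D$, both depending only on $\beta,\kappa,\eta$, such that*
$$|\varphi(u)-\Pi\varphi(u)|\le\eta\,\|\varphi\|_\beta\,|u|^\kappa\qquad(|u|\le1).$$
*The coefficients of $\Pi\varphi$ are fixed linear combinations of $\varphi(0),\dots,\varphi^{(m)}(0)$ and finitely many values of $\varphi$.*

**Proof.** Assume $\|\varphi\|_\beta\le1$. Let $\varphi_0$ be the Taylor polynomial of degree $m$ at zero, and let $\varrho=\varphi-\varphi_0$. On $[-1,1]$ we have $|\varrho(u)|\le|u|^\beta$ and $|\varrho'(u)|\le1$.

Choose an even integer $l\ge\beta$ and $\delta\in(0,1]$ with $\delta^{\beta-\kappa}\le\eta/2$. The function
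$$\psi(u)=\frac{\varrho(u)}{u^l+\delta^l}$$
has Lipschitz constant at most $2l\delta^{-2l}$ on $[-1,1]$. Its Bernstein polynomial $B_k\psi$ on this interval therefore satisfies $|\psi-B_k\psi|\le2l\delta^{-2l}/\sqrt k$. Choose $k$ so that this is at most $\eta/2$, and set $\Pi\varphi=\varphi_0+u^lB_k\psi$. Then
$$\varphi-\Pi\varphi=\varrho\,\frac{\delta^l}{u^l+\delta^l}+u^l(\psi-B_k\psi).$$
The fraction is at most $\min\{1,(\delta/|u|)^l\}\le(\delta/|u|)^{\beta-\kappa}$. Each of the two terms is thus at most $\eta|u|^\kappa/2$ in absolute value. ∎

### 3.3 Towards Polynomial Rates in Polynomial Time

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold with $\kappa<\beta$. There is an algorithm, running in time $\lesssim n^{c'}$ for an absolute constant $c'$, that returns $\hat f\in\mathcal H$ with*
$$\mathbb E\,|\hat f(X)-f^\star(X)|^\kappa\lesssim n^{-1/5},\qquad\mathbb E\,\mathcal E(\hat f)\lesssim n^{-2/(5\kappa)}.$$

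**Proof.** Put $\mathcal D(g)=\int|g-f^\star|^\kappa\,d\rho_{\mathcal X}$. Fix $g\in\mathcal H$ and let $h=(f^\star-g)/2\in\mathcal H$. We describe one round.

*Approximation.* Let $C_0=2^\beta L\|\phi\|_{L^1}$, and take $\Pi$ from Lemma 7 with $\eta=2^{-\kappa-3}s/C_0$. Let $\sigma=n^{-1/(5\beta)}$, and let $A(x,y)$ be the coefficient vector of
$$\Pi\big[u\mapsto K_\sigma(g(x)+2u,\,y)\big].$$
Then $D\lesssim1$, and we may take $\Lambda\lesssim\sigma^{-m-1}$. By linearity, $P_x$ is the image under $\Pi$ of $u\mapsto p_x^\sigma(g(x)+2u)$. This function has Hölder norm at most $C_0$, so
$$|P_x(u)-p_x(g(x)+2u)|\le2^{-\kappa-3}s\,|u|^\kappa+Cn^{-1/5}\qquad(|u|\le1).\tag{3.1}$$

*Maximization.* Apply Lemma 3 with $W\equiv1$ and $\theta=\sigma^\beta=n^{-1/5}$. Since $2m+2+\beta\le4\beta$, the right side of (2.3) is $\lesssim n^{-1/5}$.

Let $F=g(X)+2U$ and $\Delta=\mathbb E|F-f^\star(X)|^\kappa$. As $|F-f^\star(X)|\le4$, Assumption 2, (2.3) and (3.1) give
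$$s\Delta\le\mathbb E\big[p_X(f^\star(X))-p_X(F)\big]\le2^{-\kappa-3}s\,\mathbb E\big[|h(X)|^\kappa+|U|^\kappa\big]+Cn^{-1/5}.$$
Now $|h|^\kappa\le|g-f^\star|^\kappa$, and $|U|^\kappa=|(F-g)/2|^\kappa\le|F-f^\star|^\kappa+|g-f^\star|^\kappa$. The last expectation is therefore at most $\Delta+2\mathcal D(g)$. Rearranging gives
$$\Delta\le2^{-\kappa-1}\mathcal D(g)+Cn^{-1/5}.\tag{3.2}$$

*Projection.* Given the measures $\nu_x$, the map $f\mapsto\mathbb E|F-f(X)|^\kappa$ is convex on $\mathcal H$, with stochastic gradients of norm at most $\kappa4^{\kappa-1}$. Averaged projected stochastic gradient descent on $n$ fresh pairs $(X,F)$ competes with $f^\star\in\mathcal H$. It returns $g^+\in\mathcal H$ with $\mathbb E|F-g^+(X)|^\kappa\le\Delta+Cn^{-1/2}$. By (3.2),
$$\mathbb E\,\mathcal D(g^+)\le2^{\kappa-1}\big(\mathbb E|g^+(X)-F|^\kappa+\Delta\big)\le\tfrac12\mathcal D(g)+Cn^{-1/5}.$$

Lemma 6 now gives the first bound. The second follows from (2.1) and Jensen's inequality. ∎

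### 3.4 Towards the Minimax Rate

We now take $\kappa=2$ and add a local condition.

**Assumption 4.** $-v\,p_x'(f^\star(x)+v)\ge sv^2$ for all $x$ and all $|v|\le s$.

For $\beta>2$ this is automatic after decreasing $s$. Indeed, Assumption 2 gives $p_x''(f^\star(x))\le-2s$, and the functions $p_x''$ are uniformly Hölder continuous. For $\beta=2$ it holds for some $s$ whenever the $p_x''$ are equicontinuous. The strong concavity assumption of Feng et al. (2020), with constants uniform in $x$, implies Assumptions 2 and 4.

We need two standard tools. The first is a least squares bound in the style of Caponnetto and De Vito (2007). Below, $\mathbb E_n$ denotes a sample average.

**Lemma 9.** *Suppose that Assumption 3 holds. Let $Z$ be a response with $\mathbb E[(Z-f^\star(X))^2\mid X]\le V$, where $V\ge1$, and let $\bar Z(x)=\mathbb E[Z\mid X=x]$. Let $g^+$ minimize $\mathbb E_n(Z-f(X))^2$ over $\mathcal H$. For all $\theta,\lambda\in(0,1)$,*
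$$(1-\theta)\,\mathbb E\|g^+-f^\star\|_\rho^2\le\|\bar Z-f^\star\|_\rho^2+4\theta\lambda+\frac{CV\lambda^{-p/2}}{\theta n}.$$

**Proof.** Let $e=g^+-f^\star$, so that $\|e\|_{\mathcal K}\le2$. Optimality over the convex set $\mathcal H$ gives $\mathbb E_ne^2\le\mathbb E_n[(Z-f^\star)e]$. Put $\xi=(\mathbb E_n-\mathbb E)[(Z-f^\star(X))\mathcal K_X]$ and $\hat\Sigma=\mathbb E_n[\mathcal K_X\otimes\mathcal K_X]$. Then
$$\|e\|_\rho^2\le\langle\bar Z-f^\star,e\rangle_\rho+\langle\xi+(\Sigma-\hat\Sigma)e,\,e\rangle_{\mathcal K}\le\langle\bar Z-f^\star,e\rangle_\rho+\Xi\,(\|e\|_\rho^2+4\lambda)^{1/2},$$
where $\Xi=\|(\Sigma+\lambda)^{-1/2}\xi\|+2\|(\Sigma+\lambda)^{-1/2}(\Sigma-\hat\Sigma)\|_{\rm HS}$. Young's inequality, applied to both terms, gives
$$(1-\theta)\|e\|_\rho^2\le\|\bar Z-f^\star\|_\rho^2+4\theta\lambda+\Xi^2/\theta.$$
By independence, $\mathbb E\,\Xi^2\le10Vn^{-1}\sum_j\mu_j/(\mu_j+\lambda)$. The sum is $\lesssim\lambda^{-p/2}$, by Assumption 3 if $p<2$ and by $\operatorname{tr}\Sigma\le1$ if $p=2$. ∎

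The second tool is Bernstein's inequality for operators.

**Lemma 10** (Minsker, 2017; Tropp, 2015, Theorem 7.7.1). *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le b$ and $\mathbb E\xi_i^2\preceq V$, where $V\ne0$ has finite trace. For $t\ge\sqrt{\|V\|/n}+b/(3n)$,*
$$\mathbb P\big(\|\mathbb E_n\xi\|>t\big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{nt^2/2}{\|V\|+bt/3}\Big).$$

**Theorem 11.** *Suppose that Assumptions 1–4 hold with $\kappa=2$. A polynomial-time algorithm returns $\hat f\in\mathcal H$ with*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\mathbb E\|\hat f-f^\star\|_\rho^2\lesssim n^{-\frac{2(\beta-1)}{2\beta+1+p(\beta-1)}}.$$
*If $L$ is large enough and $s$ is small enough, no estimator has a worst-case error of smaller order over this class, in either loss.*

**Proof.** Fix $g\in\mathcal H$ and put $h=f^\star-g$. One round averages two updates. A gradient update gains a multiple of $\mathbb Eh^2$, but may lose a multiple of $\mathbb Eh^4$ because of other local modes. A jump update gains a multiple of $\mathbb Eh^4$ and loses only a small multiple of $\mathbb Eh^2$. Steps 1, 2 and 4 each use $n$ fresh observations, and we may assume that $n$ exceeds a constant.

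*Step 1: finding the inputs at which $g$ is far from the mode.* Let $\eta=s^4/(56L^2)$. Choose finitely many points $t_j\in[-1,1]$ and polynomials $Q_j$ such that, on $[-1,1]$,
$$1\le\sum_jQ_j(u)^2\le2,\qquad\sum_jQ_j(u)^2(t_j-u)^2\le\eta.\tag{3.3}$$
To obtain them, multiply a fine continuous partition of unity by $3/2$, take square roots, and approximate uniformly by polynomials.

Let $D$ bound their degrees, and let $\mathcal G=((1+\mathcal K)/2)^{D+1}$. The functions $v_j=h\,Q_j(f^\star)$ lie in $\mathcal H_{\mathcal G}$. They satisfy $\sum_j\|v_j\|_{\mathcal G}^2\le B$ for a constant $B\ge1$ that depends only on the $Q_j$.

Choose a constant $\sigma_0$ with $\|p_x^{\sigma_0}-p_x\|_\infty\le\eta/4$, and put
$$A_j=K_{\sigma_0}(t_j,Y)-K_{\sigma_0}(g(X),Y)-2\eta.$$
These variables are bounded by a constant $\bar A$. Assumption 2 and (2.1) give
$$sh^2-\tfrac L2(t_j-f^\star)^2-\tfrac52\eta\le\mathbb E[A_j\mid X]\le\tfrac L2h^2-\tfrac32\eta.\tag{3.4}$$
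Maximize $\mathbb E_n[A_jv(X)^2]$ over $j$ and $\|v\|_{\mathcal G}\le1$. For each $j$ this is an eigenvalue problem of size $n$. Let $\hat M\ge0$ be the maximum, attained at $\hat v$, and put $W=\hat v^2\in[0,1]$.

Let $\Sigma_{\mathcal G}$ be the covariance operator of $\mathcal G$, let $\lambda_0=C_1(\log n)/n$, and let $\psi=(\Sigma_{\mathcal G}+\lambda_0)^{-1/2}\mathcal G_X$. Then $\|\psi\|^2\le1/\lambda_0$. Apply Lemma 10 to the centered version of $A_j\,\psi\otimes\psi$, with $t=\eta/2$, $b=2\bar A/\lambda_0$ and
$$V=\bar A^2\lambda_0^{-1}\big(\Sigma_{\mathcal G}(\Sigma_{\mathcal G}+\lambda_0)^{-1}+E\big),$$
where $E$ is any rank-one orthogonal projection. Here $\|V\|\le2\bar A^2/\lambda_0$ and $\operatorname{tr}V/\|V\|\le1+1/\lambda_0$. If $C_1$ is large enough, then with probability at least $1-1/n$,
$$\big|(\mathbb E_n-\mathbb E)[A_jv^2]\big|\le\tfrac\eta2\,\mathbb Ev^2+\lambda_0\|v\|_{\mathcal G}^2\qquad\text{for all }j\text{ and }v\in\mathcal H_{\mathcal G}.$$

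On this event, the upper bound in (3.4) gives $\hat M\le\mathbb E[W(\frac L2h^2-\eta)]+\lambda_0$. The lower bound in (3.4), together with (3.3), gives
$$B\hat M\ge\sum_j\mathbb E_n[A_jv_j^2]\ge s\,\mathbb Eh^4-7L\eta\,\mathbb Eh^2-B\lambda_0.$$
Hence, with expectations over $X$ only,
$$\mathbb E\big[W(\tfrac L2h^2-\eta)\big]\ge B^{-1}\big(s\,\mathbb Eh^4-7L\eta\,\mathbb Eh^2\big)-2\lambda_0.\tag{3.5}$$

*Step 2: the jump update.* Apply Theorem 5 with the weight $W$, with $f=f^\star$, and with a large constant $k$. By Assumption 2, conditionally on $W$,
$$\mathbb E[W(U-f^\star)^2]\le\frac{2\eta}L\,\mathbb EW+\frac Cn.$$
Put $\tilde g(x)=(1-W(x))g(x)+W(x)\int u\,d\nu_x(u)$. By convexity,
$$(\tilde g-f^\star)^2\le h^2-Wh^2+W\!\int(u-f^\star)^2\,d\nu_x(u).$$
All these functions are bounded, so the exceptional event of Step 1 contributes at most $C/n$. Using (3.5),
$$\mathbb E\|\tilde g-f^\star\|_\rho^2\le\Big(1+\frac{14\eta}B\Big)\mathbb Eh^2-\frac{2s}{LB}\,\mathbb Eh^4+\frac{C\log n}n.\tag{3.6}$$

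*Step 3: the gradient update.* Let $\alpha=s^3/(2L^2B)$ and $\bar g(x)=g(x)+\alpha p_x'(g(x))$. Assumption 4 for $|h|\le s$, and (2.1) for $|h|>s$, show that
$$h\,p_x'(g)\ge sh^2-2Ls^{-2}h^4.$$
Since $|p_x'(g)|\le L|h|$, it follows that
$$\|\bar g-f^\star\|_\rho^2\le(1-2\alpha s+\alpha^2L^2)\,\mathbb Eh^2+\frac{2s}{LB}\,\mathbb Eh^4.\tag{3.7}$$
The quartic terms in (3.6) and (3.7) cancel. Moreover $14\eta/B=\alpha s/2$ and $\alpha^2L^2\le\alpha s/2$. By convexity,
$$\mathbb E\Big\|\frac{\tilde g+\bar g}2-f^\star\Big\|_\rho^2\le\Big(1-\frac{\alpha s}2\Big)\|h\|_\rho^2+\frac{C\log n}n.\tag{3.8}$$

*Step 4: returning to $\mathcal H$.* Let $\sigma=n^{-1/(2\beta+1+p(\beta-1))}$. Let $g^+$ be the least squares fit over $\mathcal H$ of the observable response
$$Z=\tfrac12\big(\tilde g(X)+g(X)+\alpha\,\partial_tK_\sigma(t,Y)|_{t=g(X)}\big).$$
By (2.2), $|\bar Z-(\tilde g+\bar g)/2|\lesssim\sigma^{\beta-1}$. Since $p_x\le L$, we can take $V\lesssim\sigma^{-3}$ in Lemma 9. With $\lambda=\sigma^{2(\beta-1)}$ we have $V\lambda^{-p/2}/n\lesssim\lambda$ and $(\log n)/n\lesssim\lambda$. Lemma 9, (3.8) and Young's inequality give
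$$\mathbb E\|g^+-f^\star\|_\rho^2\le\frac{1+\theta}{1-\theta}\Big(1-\frac{\alpha s}2\Big)\|g-f^\star\|_\rho^2+\frac C\theta\,\sigma^{2(\beta-1)}$$
for $\theta=\alpha s/8$. The factor in front is below one, so Lemma 6 and (2.1) prove the upper bound.

*Step 5: optimality.* We combine the classical perturbation of a mode (Has'minskii, 1979) with Assouad's lemma (Tsybakov, 2009, Section 2.7). Let $X$ be uniform on $N$ points and let $\mathcal K(x,x')=N^{1-2/p}\mathbf 1\{x=x'\}$. Assumption 3 holds, and $\mathcal H$ contains every function bounded by $\delta=N^{-1/p}$.

Let $\sigma=\delta^{1/(\beta-1)}\ge\delta$, with $N$ large enough that $\sigma\le1/4$. With $\varphi$ the standard normal density, put
$$p_\pm(y)=\varphi(y)\pm c\,\delta\,y\,\chi(y/\sigma).$$
For a small constant $c$, these are unimodal densities of bounded Hölder norm with $p_\pm''\le-1/5$ on $[-1/2,1/2]$. Their modes are $\pm\delta'$ with $c\delta\le\delta'\le\delta$. So every assignment of signs to the $N$ points satisfies Assumptions 1–4.

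Changing one sign gives a Kullback–Leibler divergence $\lesssim\sigma^{2\beta+1}/N=\sigma^{2\beta+1+p(\beta-1)}$ per observation. Choose $N$ so that this is of order $1/n$. By Assouad's lemma, for some assignment any estimator gets a constant fraction of the signs wrong in expectation. Each wrong sign costs $\gtrsim\delta^2/N$ in both losses, and $\delta^2=\sigma^{2(\beta-1)}$. ∎

## 4. Hardness At and Above the Threshold

### 4.1 Hiding a Parity in a Smooth Density

Let $3\le N\le d$ be integers and let $b\ge1/p-1/2$. Put
$$r=(d+1)^{-b},\qquad\tau=\frac r{2d},\qquad R=N\tau\le\frac12,\qquad a=\tfrac14e^{-4^\beta}\tau^\beta.$$
Let $z$ be uniform on $\{\pm1\}^d$, let $X=rz/\sqrt d$, and let $\mathcal K(x,x')=\exp(-\|x-x'\|^2/2)$ on this scaled cube. For a set $S$ of size $N$ define
$$f_S(x)=\tau\sum_{i\in S}z_i\in[-R,R].$$

The conditional density is a plateau carrying a wave packet centered at $f_S(x)$:
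$$\bar p(y)=Z_0^{-1}\exp\big(-|y|^\beta(1-\chi(y/R))\big),$$
$$\omega_x(y)=\chi(y/R)\,\cos\Big(\frac{\pi(y-f_S(x))}{2\tau}\Big)\Big(1-\frac{(y-f_S(x))^2}{9R^2}\Big),$$
$$p_x^S(y)=\bar p(y)+a\,[\omega_x(y)-\omega_x(y-3)].$$
Here $Z_0\in[1,4]$ normalizes $\bar p$, and the shifted copy of $\omega_x$ keeps the total mass equal to one.

**Lemma 12.** *Let $\kappa\ge\beta$. There are $L_0,c_1>0$, depending only on $\beta,\kappa,p$, such that the following hold.*

1. *Each $p_x^S$ is a density, $\bar p\ge4d^2a$ on $[-1,4]$, and*
$$p_x^S(y)=\bar p(y)+\sum_{J\subseteq S,\ |J|\le2}\psi_{|J|}(y)\,z_{S\setminus J}.\tag{4.1}$$
*The functions $\psi_0,\psi_1,\psi_2$ depend on $S$ only through $N$. They are supported in $[-1,4]$, are bounded by $a$, and integrate to zero.*
2. *The unique global mode is $f_S$, and $f_S\in\mathcal H$. Assumptions 1 and 3 hold with $L=L_0$. For finite $\kappa$, Assumption 2 holds with $s=c_1\min\{1,N^{-\kappa}\tau^{\beta-\kappa}\}$.*
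3. *For any $f$, the function $\vartheta_f(z)=\cos(\frac\pi2(f(x)/\tau-N))$ satisfies*
$$\mathcal E(f)\ge\tfrac a2\big(1-\mathbb E[\vartheta_f(z)z_S]\big).\tag{4.2}$$

**Proof.** *The expansion.* On the support $[-2R,2R]\subseteq[-1,1]$ of $\omega_x$ we have $|y-f_S|\le3R$, so its last factor lies in $[0,1]$. Hence $|p_x^S-\bar p|\le a$. Also $\bar p\ge e^{-4^\beta}/4=a\tau^{-\beta}\ge4d^2a$ on $[-1,4]$, so $p_x^S$ is a density.

If $j$ of the coordinates in $S$ equal $-1$, then $f_S/\tau=N-2j$. Therefore
$$\cos\Big(\frac{\pi(y-f_S)}{2\tau}\Big)=z_S\cos\Big(\frac\pi2\Big(\frac y\tau-N\Big)\Big).\tag{4.3}$$
The last factor of $\omega_x$ equals
$$1-\frac{(y/\tau)^2+N}{9N^2}+\frac{2y/\tau}{9N^2}\sum_{i\in S}z_i-\frac2{9N^2}\sum_{J\subseteq S,\,|J|=2}z_J.$$
Its three coefficients are bounded by one for $|y|\le2R$. Multiplying by (4.3) proves part 1.

*Smoothness.* The exponent $|y|^\beta(1-\chi(y/R))$ has $i$th derivative $O(|y|^{\beta-i})$, uniformly in $R$. So the derivatives of $\bar p$ up to order $m$ are bounded, and $|\bar p^{(m+1)}(y)|=O(1+|y|^{\beta-m-1})$. Integrating bounds $\|\bar p\|_\beta$. The $i$th derivative of $a\omega_x$ is $O(\tau^{\beta-i})$ for $i\le m+1$, which bounds $\|a\omega_x\|_\beta$. All these constants depend only on $\beta$.

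*The kernel.* On the cube, $\mathcal K(x,x')=e^{-r^2}\sum_{l\ge0}\langle x,x'\rangle^l/l!$. We have $f_S=\langle w,\cdot\rangle$ with $\|w\|=\tau\sqrt{Nd}/r\le1/2$. Hence $\|f_S\|_{\mathcal K}\le e^{1/2}/2<1$.

The terms with $l<i$ form a kernel of rank at most $(d+1)^{i-1}$, and the remaining terms have diagonal at most $r^{2i}$. So for $(d+1)^{i-1}<j\le(d+1)^i$,
$$\sum_{l\ge j}\mu_l\le r^{2i}\le j^{1-2/p}.$$
The resulting bound also holds for $j=1$. Applying it at $\lceil j/2\rceil$ gives $\mu_j\le2^{2/p}j^{-2/p}$.

*The peak.* We have $p_x^S(f_S)=Z_0^{-1}+a$. Put $v=y-f_S$ and $\Delta=p_x^S(f_S)-p_x^S(y)$. If $|y|\le2R$, then $|v|\le3R$ and $\Delta\ge a(v/3R)^2$. For finite $\kappa$ this is at least $a(|v|/3R)^\kappa$, a constant multiple of $N^{-\kappa}\tau^{\beta-\kappa}|v|^\kappa$.

If $|y|>2R$, then $|y|\ge2|v|/3$ and $\Delta\ge Z_0^{-1}(1-e^{-|y|^\beta})$. This is positive. For $|v|\le4$ and finite $\kappa\ge\beta$, it is at least a constant multiple of $|v|^\kappa$. Part 2 follows.

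*The excess risk.* On $[2,4]$ we have $p_x^S\le e^{-4}Z_0^{-1}+a\le Z_0^{-1}$. Hence for every $y$,
$$p_x^S(y)\le Z_0^{-1}+a\max\{0,\cos(\pi v/2\tau)\}.$$
So $\Delta\ge\frac a2(1-\cos(\pi v/2\tau))$. Setting $y=f(x)$ and using (4.3) proves part 3. ∎

From now on take
$$b=\begin{cases}1/p-1/2,&\kappa=\beta,\\ \max\{1/p-1/2,\ \beta/(\kappa-\beta)\},&\kappa>\beta,\end{cases}$$
where $\beta/\infty=0$. For $\kappa=\beta$, Assumption 2 holds with $s=c_1N^{-\beta}$, whatever the dimension. For $\beta<\kappa<\infty$ we have $N^{-\kappa}\tau^{\beta-\kappa}\ge d^{-\beta}r^{\beta-\kappa}\ge1$, so it holds with $s=c_1$ for all $N\le d$.

### 4.2 Towards Lower Bounds for Statistical Queries

The next proof uses the orthogonality argument of Kearns (1998) and Blum et al. (1994).

**Theorem 13.** *Let $\kappa\ge\beta$, $L\ge L_0$, $s\le3^{-\beta}c_1$ and $T\ge2$. For every SQ algorithm with budget $T$ there are an instance of Section 4.1 obeying Assumptions 1–3, and valid answers, for which*
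$$\mathbb E\,\mathcal E(\hat f)\gtrsim\begin{cases}T^{-C_2s^{1/\beta}},&\kappa=\beta,\\(\log T)^{-\beta(1+b)},&\kappa>\beta.\end{cases}$$
*The constant $C_2$ depends only on $\beta$ and $p$.*

**Proof.** Let $N$ and $d$ be multiples of three, and split the coordinates into blocks of three. Let $\mathscr S$ consist of all unions of $N/3$ blocks, so that $|\mathscr S|\ge(d/N)^{N/3}$.

Distinct members of $\mathscr S$ share at most $N-3$ coordinates, while every monomial in the sum in (4.1) has degree at least $N-2$. The functions $p^S_x(y)-\bar p(y)$ are therefore pairwise orthogonal in $L^2(\rho_{\mathcal X}\otimes dy)$, with $y\in[-1,4]$. Their squared norms are at most $5a^2$. Let $\mathbb E_0$ refer to the law under which $Y\sim\bar p$ is independent of $X$. For every query $\Phi$, Bessel's inequality gives
$$\sum_{S\in\mathscr S}(\mathbb E_S\Phi-\mathbb E_0\Phi)^2\le25a^2\le1.$$

Consider the oracle that answers $\mathbb E_0\Phi$ when this is valid, and $\mathbb E_S\Phi$ otherwise. Fix the randomness of the algorithm, and let $f_0$ be its output when every answer is $\mathbb E_0\Phi$. Each such answer is invalid for at most $T^2$ sets. So the output is $f_0$ for all but at most $T^3$ sets.

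By Parseval's identity, $\mathbb E[\vartheta_{f_0}z_S]\ge1/2$ for at most four sets. For the other sets, (4.2) gives $\mathcal E(f_0)\ge a/4$. If $|\mathscr S|\ge2T^3+8$, averaging over $S$ and over the randomness shows that $\mathbb E\,\mathcal E(\hat f)\ge a/8\gtrsim d^{-\beta(1+b)}$ for some $S$.

For $\kappa>\beta$, take $N=3\lceil\log_2(2T^3+8)\rceil$ and $d=2N$.

For $\kappa=\beta$, let $N$ be the largest multiple of three with $c_1N^{-\beta}\ge s$, so that $N\ge\frac12(c_1/s)^{1/\beta}$. Take $d=N\lceil(2T^3+8)^{3/N}\rceil\lesssim T^{9/N}$. ∎

### 4.3 Towards Lower Bounds for All Efficient Algorithms

**Theorem 14.** *Assume the sparse parity hypothesis. If $\kappa\ge\beta$, then $(\beta,\kappa,p)$ is not tractable. If $\kappa>\beta$, then even for the fixed constants $L=L_0$ and $s=c_1$, no polynomial-time algorithm achieves $\mathbb E\,\mathcal E(\hat f)\lesssim n^{-c}$ for any $c>0$.*

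**Proof.** We first convert a noisy parity sample $(u,\zeta)$ into an observation from $p^S$, without knowing $S$. Let $M\le d^2$ be the number of subsets of $\{1,\dots,d\}$ of size at most two, and choose one of them, $J$, uniformly. Obtain $z$ from $u$ by resampling the coordinates in $J$. Put $X=rz/\sqrt d$, and draw $Y$ from
$$\bar p(y)+2M\,\zeta\,u_J\,\psi_{|J|}(y).$$
This is a density by part 1 of Lemma 12. The vector $z$ is uniform and independent of $J$. Given $(z,J)$, the coordinates $u_i$ with $i\in J$ are independent and uniform, so
$$\mathbb E[2\zeta u_J\mid z,J]=\mathbb E[u_Su_J\mid z,J]=\mathbf 1\{J\subseteq S\}\,z_{S\setminus J}.$$
Averaging over $J$ shows that the conditional density of $Y$ given $X$ is exactly (4.1).

Now suppose that an algorithm of either excluded kind exists, and fix $N\ge3$. The instances with this $N$ and any $d\ge N$ satisfy Assumptions 1–3 with constants independent of $d$. So $n=O(d^{\beta(1+b)/c})$ observations make the expected excess risk at most $a/40$.

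With probability at least $9/10$ we then have $\mathcal E(\hat f)\le a/4$. In that case (4.2) gives $\mathbb E[\vartheta_{\hat f}(u)\zeta]\ge1/4$ on a fresh parity sample. If the labels are independent and uniform, this expectation is zero whatever the algorithm outputs, and we stop the algorithm at its time bound.

A constant number of fresh samples therefore distinguishes the two cases. The running time is $O(d^{c''})$ with $c''$ independent of $N$. The cases $N\le2$ are solved by exhaustive search, so the hypothesis is contradicted. ∎

### 4.4 A General Picture of Efficient Modal Regression

**Proof of Theorem 2.** For $\kappa<\beta$, tractability is Theorem 8. Its algorithm uses the responses only through $O(\log n)$ calls to Lemma 3 with $W\equiv1$. By Remark 4 it can be run with SQ budget $\lesssim n\log n$, which gives SQ-tractability.

For $\kappa\ge\beta$, apply Theorems 13 and 14. When $\kappa=\beta$, the exponent $C_2s^{1/\beta}$ falls below any proposed $c$ once $s$ is small. ∎

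Table 1 collects the rates.

| Regime | Excess risk in polynomial time | Lower bound |
|---|---|---|
| $\kappa=2$ with Assumption 4 (automatic if $\beta>2$) | $n^{-\frac{2(\beta-1)}{2\beta+1+p(\beta-1)}}$ | the same, for all estimators |
| $2<\kappa<\beta$ | $n^{-2/(5\kappa)}$ | not studied |
| $\kappa=\beta$ | $(\log n)^{-\beta}$ | $T^{-C_2s^{1/\beta}}$ for SQ |
| $\beta<\kappa\le\infty$ | $(\log n)^{-\beta}$ | $(\log T)^{-\beta(1+b)}$ for SQ |

*Table 1: The regimes of efficient modal regression.*

Under smoothness alone, that is, for $\kappa=\infty$ and $p=2$, we have $b=0$. Theorem 5, Remark 4 and Theorem 13 then show that the optimal SQ excess risk is exactly of order $(\log T)^{-\beta}$.

The obstruction in Section 4 is purely computational. The eigenvalue bound in Lemma 12 holds for every probability measure on the cube, including empirical ones. An ellipsoid with semi-axes $O(j^{-1/p})$ has metric entropy $O(\varepsilon^{-p})$. So for $p<2$ the hard instances satisfy the hypotheses of the excess risk bound of Feng et al. (2020), uniformly in $d$. Their estimator has excess risk of order at most $n^{-4/(10+3p)}$ on these instances. Under the sparse parity hypothesis, no polynomial-time method can match that guarantee.

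## 5. Conclusions

The dimension-free guarantees of modal regression can be realized efficiently exactly when the smoothness of the conditional density exceeds the flatness exponent of its global peak. Multimodality is not itself an obstacle. For a nondegenerate peak, efficient computation costs nothing in the rate.

Several questions remain open. Our algorithms use the parameters of the model, and their constants are very large, so they are not offered as practical procedures. We have not determined the best exponent for $2<\kappa<\beta$. Above the threshold, the logarithmic exponents match only for $\kappa=\infty$ and $p=2$. At $\kappa=\beta$ we have shown that any polynomial rate must deteriorate as $s\to0$, but we do not know whether one is attainable for each fixed $s$.
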